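# Low-Rank Projection without the Power Iterations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projected gradient methods for low-rank estimation need a rank-$r$ projection that is nearly non-expansive: it should multiply the squared distance to a rank-$k$ target by at most $1+\epsilon$. The exact singular value decomposition (SVD) has $\epsilon\approx\sqrt{k/r}$, and the bound of Soltani and Hegde for approximate SVDs worsens as the approximation gets cruder. We ask how $\epsilon$ really depends on accuracy, and show that in mean square the dependence runs the other way.

A single Gaussian sketch has $\epsilon\sim k/(4r)$. This is better than every deterministic map and asymptotically optimal among all randomized maps. We determine the required sketch size to within three columns. Adding $q$ power iterations raises $\epsilon$ to order $(k/r)^{(2q+1)/(4q+1)}$, and one block Krylov step raises it to order $\sqrt{k/r}$. As a consequence, for a strongly convex loss with smoothness-to-convexity ratio $\kappa$ and a rank-$k$ minimizer, sketched gradient descent converges globally at rank about $\kappa k/16$. With the exact SVD it can stall up to rank $(\kappa-1)^2k/16$.

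## 1 Introduction

This paper concerns first-order methods for the problem
$$\min_{L\in\mathbb R^{p\times p}}F(L)\quad\text{s.t.}\quad\operatorname{rank}(L)\le k.\tag{1}$$
The MAPLE algorithm of Soltani and Hegde [1] alternates a gradient step with an approximate projection $\mathcal T$ to a larger rank $r$. Its guarantee does not involve the condition number of the solution. The analysis rests on an inequality of the form
$$\|\mathcal T(L)-B\|_F^2\le(1+\epsilon)\|L-B\|_F^2,\qquad\operatorname{rank}(B)\le k.\tag{2}$$
They give $\epsilon=2\sqrt{k/((1-\delta)(r-k))}$ when $\mathcal T$ is an approximate SVD with per-vector accuracy $\delta$. Block Krylov iteration provides this accuracy in $O(\log p/\sqrt\delta)$ steps.

In this bound, inaccuracy is a cost. Yet the experiments in [1] use only two Krylov steps and work well. This suggests a question: *how much of (2) is lost when the projection is made cruder?* We show that, on average over the randomness of the projection, the crudest one is the best.

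### 1.1 Our contributions

***One sketch is optimal.*** Project $L$ onto the range of $L\Omega$, where $\Omega$ is Gaussian with $r$ columns. Then (2) holds in expectation once $r\ge k(1+\epsilon)^3/(4\epsilon)+2$. For $\epsilon\le1/4$, this is sharp to within three columns, and no other map can save more than $\lceil k/2\rceil+2$ columns.

***Power iterations hurt.*** We find the best $\epsilon$ for each fixed number of power iterations, including the leading constant.

***Krylov iteration needs no per-vector guarantee.*** At every depth $q\ge1$, block Krylov iteration has $\epsilon=\Theta(\sqrt{k/r})$ in expectation. This covers the depth used in the experiments of [1].

***Accuracy and non-expansiveness conflict.*** Among projections whose error is within a factor $c$ of the best rank-$r$ error, the best possible $\epsilon$ is $\Theta(k/r+c^{-1}\sqrt{k/r})$.

**Table 1.** The value of $\epsilon$, to leading order as $r/k\to\infty$.

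| Map | $\epsilon$ | Cost |
|---|---|---|
| Truncated SVD [3] | $\sqrt{k/r}$ | exact SVD |
| Per-vector approximate SVD [1] | $\le2\sqrt{k/((1-\delta)r)}$ | $O(\log p/\sqrt\delta)$ block products |
| Shrinkage [5] | $\le2k/r$ | exact SVD |
| Block Krylov, depth $q\ge1$ (Theorem 9) | between $\sqrt{k/r}$ and $3\sqrt{k/r}$ | $O(q)$ block products |
| $q$ power iterations (Theorem 8) | $(c_qk/r)^{(2q+1)/(4q+1)}$ | $2q+2$ block products |
| **One sketch (Theorem 6)** | $k/(4r)$ | **2 block products** |

### 1.2 Techniques

For an orthogonal projector $P$ and $Q=I-P$,
$$\|PL-B\|_F^2=\|L-B\|_F^2-\|QL\|_F^2+2\langle QL,B\rangle.\tag{3}$$
A large residual $QL$ therefore helps, unless it is aligned with $B$. The exact SVD leaves a small residual, which can be perfectly aligned with $B$.

A sketch leaves a larger residual and spreads it over many directions. If its expected squared norm is $(r-2)\lambda$, we show that its mean has spectral norm at most $\sqrt\lambda/2$. A fixed target sees only $k$ directions of this mean, while the whole residual is subtracted in (3). Power iterations concentrate the residual again.

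The spectral bound must hold for every input, including those for which the residual norm fluctuates wildly. We obtain it from a classical inequality for the Gaussian Mills ratio.

### 1.3 Stylized applications

We apply these results to (1) in three settings. For strongly convex losses, the sketch lowers the working rank from quadratic to linear in $\kappa$. For logistic PCA, it gives a relative-error guarantee with no SVD and no $\log p$ factor. Under the restricted assumptions of [1], a Krylov step followed by a sketch lowers their rank requirement from $O(\kappa^4k)$ to $O(\kappa k)$.

## 2 Prior Work

The relevant work falls into four groups.

The first group studies exact thresholding. Jain, Tewari and Kar [2] showed that rank $O(\kappa^2k)$ suffices for (1). Shen and Li [3] found the tight constant in (2) for sparse hard thresholding, and Li et al. [4] gave a matrix bound. Spurious solutions at rank of order $\kappa^2k$ appear in [5] and, for factorized methods, in [7].

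The second group modifies the thresholding rule. Liu and Barber [5] showed that shrinking the retained singular values makes rank $r>(2\kappa-1)k$ sufficient; see also [6]. Their best operator satisfies
$$\langle B-\mathcal T(L),L-\mathcal T(L)\rangle\le\tfrac{k}{r+k}\|B-\mathcal T(L)\|_F^2.$$
By Cauchy–Schwarz, this gives (2) with $1+\epsilon=(1+k/r)^2$. It is the best published bound we know of, and it uses an exact SVD. The insight that shrinkage removes the square root is theirs.

The third group uses randomized SVDs inside gradient descent [1, 8]. These analyses treat the randomness as an error to be kept small.

The fourth group studies the randomized SVD itself, mainly through its distance to the input [9, 10, 11]. Dereziński et al. [12] and Dereziński and Rebrova [13] showed that the expected sketch projector is close to a ridge filter when the stable rank is large compared with $r$. Lemma 5 takes its form from their work. Since (2) is a worst-case statement, we prove a one-sided version with no assumption on the spectrum.

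## 3 Algorithm and Analysis

### 3.1 Preliminaries

We write $L=\sum_{i=1}^p\sigma_iu_iv_i^T$ for a full SVD with $\sigma_1\ge\dots\ge\sigma_p$, and $H_r(L)$ for its first $r$ terms. The target rank, called $r^*$ in [1], is $k\ge1$.

**Definition 1.** A continuously differentiable $F$ satisfies restricted strong convexity and smoothness (RSC/RSS) at rank $r$ if, for all $X,Y$ of rank at most $r$,
$$\tfrac m2\|Y-X\|_F^2\le F(Y)-F(X)-\langle\nabla F(X),Y-X\rangle\le\tfrac M2\|Y-X\|_F^2.$$
Here $0<m\le M$, and we put $\kappa=M/m$.

**Definition 2 (Expansion).** A *rank-$r$ map* is a possibly randomized map $\mathcal T$ whose outputs have rank at most $r$. Its *expansion* $\mathcal E_k(\mathcal T)$ is the least $\epsilon\ge0$ such that
$$\mathbb E\|\mathcal T(L)-B\|_F^2\le(1+\epsilon)\|L-B\|_F^2$$
for all $p$ and all fixed $L,B\in\mathbb R^{p\times p}$ with $\operatorname{rank}(B)\le k$.

**Definition 3 (Tail factor).** The map is a *projection* if $\mathcal T(L)=PL$ for an orthogonal projector $P$ of rank at most $r$, which may depend on $L$. It has *tail factor* $c$ if $\mathbb E\|L-\mathcal T(L)\|_F^2\le c^2\|L-H_r(L)\|_F^2$ for all $L$.

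The approximate tail projections of [1] have constant tail factor.

Let $\Omega$ be a $p\times r$ standard Gaussian matrix. We study two standard families.

- The randomized SVD with $q$ power iterations [9] is $\mathcal S_{r,q}(L)=PL$, where $P$ projects onto the range of $(LL^T)^qL\Omega$. We call $\mathcal S_r=\mathcal S_{r,0}$ *the sketch*.
- Block Krylov iteration [10] is $\mathcal K_{r,q}(L)=H_r(P_KL)$, where $P_K$ projects onto the range of $[L\Omega,(LL^T)L\Omega,\dots,(LL^T)^qL\Omega]$.

> **Algorithm 1** (MAPLE [1], with a general map)
>
> **Inputs:** a rank-$r$ map $\mathcal T$, a step size $\eta$, and any $L^0$ of rank at most $r$.
>
> **For** $t=0,\dots,T-1$: set $L^{t+1}=\mathcal T(L^t-\eta\nabla F(L^t))$, using fresh randomness.

With $\mathcal T=\mathcal S_r$, the projection costs two block products and one thin QR factorization, or $O(p^2r)$ operations.

### 3.2 Expansion of randomized projections

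All proofs are in the appendix. The first lemma reduces expansion to a scalar inequality.

**Lemma 4.** Let $P$ be a random orthogonal projector with $\mathbb E(I-P)=\sum_ix_iu_iu_i^T$, and let $\epsilon>0$. Then $\mathbb E\|PL-B\|_F^2\le(1+\epsilon)\|L-B\|_F^2$ for all $B$ of rank at most $k$ if and only if
$$\sum_{i\in S}\sigma_i^2x_i\Big(1+\frac{x_i}\epsilon\Big)\le\sum_{i\notin S}\sigma_i^2(x_i+\epsilon)\qquad\text{whenever }|S|\le k.\tag{4}$$

The second says that no direction carries much more than a $1/r$ share of the residual of a sketch.

**Lemma 5.** Let $r\ge3$, let $P$ be the projector in $\mathcal S_{r,q}(L)$, and put $a_i=\sigma_i^{4q+2}$. Then $\mathbb E(I-P)=\sum_ix_iu_iu_i^T$, where
$$a_ix_i\le\lambda(1-x_i)\ \text{ for all }i,\qquad\lambda=\frac1{r-2}\sum_ja_jx_j.$$

Together they give our main result.

**Theorem 6 (One sketch).** Let $\epsilon>0$. If
$$r\ge\frac{(1+\epsilon)^3}{4\epsilon}\,k+2,$$
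then $\mathcal E_k(\mathcal S_r)\le\epsilon$. Conversely, if $\mathcal E_k(\mathcal S_r)\le\epsilon<\sqrt2-1$, then $r\ge\frac{(1+\epsilon)^3}{4\epsilon}k-1$. In particular, $\mathcal E_k(\mathcal S_r)\sim k/(4r)$ as $r/k\to\infty$.

Two elementary lower bounds show how much room is left.

**Proposition 7.** Let $r\ge k$. Every deterministic rank-$r$ map has expansion at least $k/r$. Every randomized one has expansion at least $k/(4r-2k)$.

Thus expansion $\epsilon$ always requires $r\ge k/(4\epsilon)+k/2$. For $\epsilon\le1/4$, the sketch attains it once $r\ge k/(4\epsilon)+k+2$.

We now turn to more accurate projections.

**Theorem 8 (Power iterations).** Fix $q\ge1$ and put $n=2q+1$. As $r/k\to\infty$,
$$\mathcal E_k(\mathcal S_{r,q})\sim\Big(\frac{c_qk}r\Big)^{\frac{2q+1}{4q+1}},\qquad c_q=\frac{(2n-1)^{2-1/n}(n-1)^{1-1/n}}{4n^3}.$$

The exponents for $q=0,1,2,\dots$ are therefore $1,\ 3/5,\ 5/9,\dots$, decreasing to the exponent $1/2$ of the exact SVD.

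Let $\epsilon_H\sim\sqrt{k/r}$ be the positive root of $r\epsilon^2=k(1+\epsilon)$. This is the constant of Shen and Li [3].

**Theorem 9 (Block Krylov).** For all $q\ge1$ and $r\ge k+3$,
$$1+\epsilon_H\le1+\mathcal E_k(\mathcal K_{r,q})\le(1+\epsilon_H)\Big(1+\sqrt{\tfrac k{r-k-2}}\Big)^2.$$

The square root is forced by accuracy itself, whichever projection is used.

**Theorem 10 (Accuracy versus expansion).** Let $r\ge25k$, $c\ge1$ and $\Delta=k/r+c^{-1}\sqrt{k/r}$. Every projection with tail factor $c$ has expansion at least $\Delta/11$. Some projection with tail factor $c$ has expansion at most $5\Delta$.

### 3.3 Discussion: Main Results and Novelty

By Theorem 10, no sharper analysis of the approximate tail projections of [1] can improve the order $\sqrt{k/r}$. One has to give up the requirement that the output be a near-best rank-$r$ approximation. The sketch does so, and it needs neither singular values nor a shrinkage parameter nor knowledge of $k$.

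Our bounds are in mean square, for a target fixed before the sketch is drawn. This restriction is necessary: by Proposition 7, a bound valid for every realization and every target cannot go below $k/r$. It is harmless in Algorithm 1, where the target does not depend on the sketches.

## 4 Applications

### 4.1 Strongly Convex Losses

**Theorem 11.** Let $0<m<M$.

(a) Let $F$ be $m$-strongly convex and $M$-smooth on $\mathbb R^{p\times p}$. Run Algorithm 1 with $\eta=2/(M+m)$, and put
$$\nu=\sqrt{1+\mathcal E_k(\mathcal T)},\qquad\rho=\nu\,\frac{\kappa-1}{\kappa+1}.$$
For every $B$ of rank at most $k$, the errors $d_t=(\mathbb E\|L^t-B\|_F^2)^{1/2}$ satisfy
$$d_{t+1}\le\rho\,d_t+\nu\eta\|\nabla F(B)\|_F.$$
For $\mathcal T=\mathcal S_r$, we have $\rho<1$ if $r\ge(\kappa/16+2)k+2$, and $\rho\le1-1/\kappa$ if $r\ge(\kappa/8+2)k+2$.

(b) Let $k\le r<(\kappa-1)^2k/16$. There are an $m$-strongly convex, $M$-smooth quadratic with a rank-$k$ minimizer, and a non-optimal rank-$r$ matrix $X$, with the following property. For every $0<\eta\le2/M$, the matrix $X$ is almost surely a fixed point of Algorithm 1 with $H_r$, and with $\mathcal K_{r,q}$ for every $q\ge1$.

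The example in (b) is of the kind used in [5, 7]. We include it to show that the gain in (a) reflects the behavior of the algorithms. We do not claim that the constant $1/16$ in (a) is necessary for convergence.

### 4.2 Logistic PCA

In logistic PCA the unconstrained minimizer need not have low rank, so we compare objective values.

**Theorem 12.** Let $F$ be bounded below and $M$-smooth on $\mathbb R^{p\times p}$, with RSC constant $m$ at rank $r\ge3$. Put $f=F-\inf F$, and suppose that $\theta=(\kappa+2)k/(r-2)\le1/4$. Run Algorithm 1 with $\mathcal S_r$ and $\eta=1/(2M)$. Then for every $B$ of rank at most $k$,
$$\min_{0\le t\le T}\mathbb Ef(L^t)\le\frac{f(B)}{1-\theta}+\Big(1-\frac1{4\kappa}\Big)^T\big(f(L^0)+M\|L^0-B\|_F^2\big).$$

The objective in [1] is an entrywise logistic loss plus $\mu\|L\|_F^2$. It has $m=2\mu$ and $M=2\mu+1/4$.

**Corollary 13.** For this objective and $0<\delta\le1$, take $L^0=0$, $r=\lceil4(\kappa+2)k/\delta\rceil+2$ and $T=\lceil4\kappa\log(6\kappa/\delta)\rceil$. The best iterate has expected loss at most $1+\delta$ times the optimum of (1). The running time is $O(p^2k\kappa^2\delta^{-1}\log(6\kappa/\delta))$.

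### 4.3 Nonlinear Affine Rank Minimization

Here the loss is well conditioned only on low-rank matrices, and the gradient can have a very large Frobenius norm. We therefore keep the Krylov step of [1] to filter the input, and then sketch its output. Given $Y$, find an orthogonal projector $\Pi$ of rank at most $2r$ with
$$\|(I-\Pi)Y\|_2^2\le3\,\sigma_{2r}^2(\Pi Y),\tag{5}$$
and set $\mathcal T(Y)=\mathcal S_r(\Pi Y)$. Block Krylov iteration of depth $O(\log p)$ gives (5) with high probability; see Appendix A.3.

**Theorem 14.** Let $F$ satisfy RSC/RSS at rank $r\ge64\kappa k$. Run Algorithm 1 with this map and $\eta=1/(2M)$, with (5) holding at every step. Then for every $B$ of rank at most $k$,
$$\min_{1\le t\le T}\mathbb EF(L^t)\le F(B)+M\Big(1-\frac1{4\kappa}\Big)^T\|L^0-B\|_F^2,$$
$$\mathbb E\|L^T-B\|_F^2\le\Big(1-\frac1{4\kappa}\Big)^T\|L^0-B\|_F^2+\frac2{m^2}\|H_{r+k}(\nabla F(B))\|_F^2.$$

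Liu and Barber [5] obtain the same order of rank from an exact SVD with shrinkage. Theorem 14 obtains it from an approximate orthogonal projection.

For a link function with derivative in $[\mu_1,\mu_2]$, the RSC/RSS bounds of [1] give $\kappa=O(\mu_2/\mu_1)$ from $O(pr\operatorname{polylog}p)$ measurements. The factor $(\mu_2/\mu_1)^4$ in their rank and sample bounds thus becomes $\mu_2/\mu_1$.

## Appendix: Proofs

Below, an unmarked norm is the Frobenius norm, and $Q=I-P$.

### A.1 Proofs of the lemmas

**Proof of Lemma 4.** Put $G=\sum_i\sigma_i(x_i+\epsilon)u_iv_i^T$. By (3),
$$\mathbb E\|PL-B\|^2-(1+\epsilon)\|L-B\|^2=2\langle G,B\rangle-\epsilon\|B\|^2-\sum_i\sigma_i^2(x_i+\epsilon).$$
By the Eckart–Young theorem, the maximum of $2\langle G,B\rangle-\epsilon\|B\|^2$ over $B$ of rank at most $k$ is
$$\max_{|S|\le k}\ \sum_{i\in S}\sigma_i^2(x_i+\epsilon)^2/\epsilon.$$
The claim follows because $(x+\epsilon)^2/\epsilon-(x+\epsilon)=x(1+x/\epsilon)$. ∎

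**Proof of Lemma 5.** In the basis $(u_i)$, the projector $P$ has the range of $\operatorname{diag}(\sqrt{a_i})\,G$, where $G$ is a $p\times r$ standard Gaussian matrix. Changing the sign of a row of $G$ preserves its law, so $\mathbb EP$ is diagonal. The inequality is trivial if $a_i=0$. After relabeling and scaling, we may take $i=1$ and $a_1=1$.

*Step 1: a scalar inequality.* For $\xi\sim\mathcal N(0,1)$ and $t>0$, put $b=\mathbb E[t^2/(t^2+\xi^2)]$. Then
$$t^2(1-b)\le b^2.\tag{6}$$
This is Birnbaum's inequality [14], and we recall a proof. Let $J_l=\int_0^\infty s^le^{-ts-s^2/2}\,ds$. Since $t/(t^2+\xi^2)=\int_0^\infty e^{-ts}\cos(s\xi)\,ds$, we have $b=tJ_0$. Integration by parts gives $J_1=1-b$ and $J_2=J_0-tJ_1$. The Cauchy–Schwarz inequality $J_1^2\le J_0J_2$ now reads $1-b\le J_0^2$, which is (6).

*Step 2: isolating the first row.* Multiply $G$ on the right by an orthogonal matrix that depends only on its first row. This leaves $P$ unchanged, and lets us assume that
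$$G=\begin{pmatrix}\sqrt\chi&0\\h&G'\end{pmatrix}.$$
Here $\chi\sim\chi_r^2$, the blocks $h$ and $G'$ are standard Gaussian, and all three are independent.

Let $\Sigma=\operatorname{diag}(\sqrt{a_2},\dots,\sqrt{a_p})$, and let $Q'$ project onto the orthogonal complement of the range of $\Sigma G'$. Put
$$N=Q'\Sigma^2Q',\qquad z=Q'\Sigma h,\qquad Z=\chi+\|z\|^2.$$
Gram–Schmidt gives $Q=(1\oplus Q')-yy^T/Z$ with $y=(\sqrt\chi,z)$. Hence
$$Q_{11}=\frac{\|z\|^2}Z,\qquad W:=\sum_{j\ge2}a_jQ_{jj}=\operatorname{tr}N-\frac{z^TNz}Z.\tag{7}$$

*Step 3: averaging over $h$.* Let $\mathbb E'$ denote expectation given $\chi$ and $G'$. Under it, $z\sim\mathcal N(0,N)$. In an eigenbasis of $N$ we can write $z_j=\sqrt{n_j}\,\xi_j$, where $n_j$ are the eigenvalues and $\xi_j$ are independent standard Gaussians. Put
$$\alpha=\mathbb E'[1/Z],\qquad\beta_j=\mathbb E'[1-n_j\xi_j^2/Z].$$

Fix $j$ with $n_j>0$, and condition also on all $\xi_l$ with $l\ne j$. Then $Z=c+n_j\xi_j^2$ for a constant $c>0$. Applying (6) with $t^2=c/n_j$ and $b=\mathbb E_{\xi_j}[c/Z]$ gives
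$$1/b-1\le n_jb/c=n_j\,\mathbb E_{\xi_j}[1/Z].$$
Average over the other $\xi_l$ and use convexity of $1/b$. This yields $1-\beta_j\le\alpha n_j\beta_j$, which also holds when $n_j=0$.

Let $x'=\mathbb E'Q_{11}$. By (7), we have $\sum_j(1-\beta_j)=x'$, $\sum_jn_j\beta_j=\mathbb E'W$ and $\chi\alpha=1-x'$. Summing over $j$ therefore gives
$$\frac{x'}{1-x'}\le\frac{\mathbb E'W}\chi.$$

*Step 4: averaging over the rest.* For fixed $h$ and $G'$, formula (7) shows that $W$ is nondecreasing in $\chi$. So $W$ and $1/\chi$ have nonpositive covariance. By Jensen's inequality and $\mathbb E[1/\chi]=1/(r-2)$,
$$\frac{x_1}{1-x_1}\le\mathbb E\frac{x'}{1-x'}\le\mathbb E\frac W\chi\le\frac{\mathbb EW}{r-2}\le\lambda.\qquad∎$$

### A.2 Proofs of the theorems in Section 3

**Proof of Theorem 6.** *Sufficiency.* Here $a_i=\sigma_i^2$. Since $x_i\le1$, the right side of (4) is at least
$$(1+\epsilon)\sum_{i\notin S}a_ix_i=(1+\epsilon)\Big((r-2)\lambda-\sum_{i\in S}a_ix_i\Big).$$
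It therefore suffices to show that
$$\sum_{i\in S}a_ix_i\Big(2+\epsilon+\frac{x_i}\epsilon\Big)\le(1+\epsilon)(r-2)\lambda.$$
By Lemma 5 and the AM–GM inequality, each summand is at most
$$\frac\lambda\epsilon(1-x_i)(2\epsilon+\epsilon^2+x_i)\le\frac{\lambda(1+\epsilon)^4}{4\epsilon}.$$
There are at most $k$ summands, so the assumption on $r$ gives (4).

*Necessity.* Taking $L=B$ shows that $r\ge k$. Now let $L=\operatorname{diag}(\sqrt a\,I_k,N^{-1/2}I_N)$, and let $G$ be the first $k$ rows of $\Omega$. As $N\to\infty$, we have $\Omega^TL^2\Omega\to I_r+aG^TG$ almost surely. The leading $k\times k$ block of $Q$ thus tends to $(I_k+aGG^T)^{-1}$. By bounded convergence, $x_1,\dots,x_k$ tend to
$$x=\tfrac1k\,\mathbb E\operatorname{tr}(I_k+aGG^T)^{-1}.$$
Condition (4) with $S=\{1,\dots,k\}$ then implies
$$kax(1+x/\epsilon)\le1+\epsilon.\tag{8}$$

Let $g^T$ be the first row of $G$, and let $G_-$ hold the other rows. The Schur complement formula gives
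$$[(I_k+aGG^T)^{-1}]_{11}=\big(1+a\,g^T(I_r+aG_-^TG_-)^{-1}g\big)^{-1}.$$
Removing one row of $G$ increases $\operatorname{tr}(I_r+aG^TG)^{-1}$ by at most $1$, and this trace has mean $r-k+kx$. With $y=1-x$, Jensen's inequality gives $1/x\le1+a(r+1-ky)$. Equivalently, $ax\ge y/(r+1-ky)$. Substituting into (8),
$$(1+\epsilon)(r+1)\ge\frac{ky\,((1+\epsilon)^2-y)}\epsilon.$$
As $a$ ranges over $(0,\infty)$, the value $y$ ranges over $(0,1)$. Choosing $y=(1+\epsilon)^2/2$ completes the proof. ∎

**Proof of Proposition 7.** For a deterministic map, take $L=I_{r+k}$. Let $B$ be $1+r/k$ times the projector onto a $k$-dimensional subspace of $\ker\mathcal T(L)$. Then $\|\mathcal T(L)-B\|^2\ge\|B\|^2=(r+k)^2/k$, while $\|L-B\|^2=r(r+k)/k$. The ratio is at least $1+k/r$.

For a randomized map, take $L=I_{2r}$. Let $B$ be $2r/k$ times the projector onto $k$ uniformly random coordinates. Then $\mathbb EB=I$, and $\|L-B\|^2=4r^2/k-2r$ for every choice. Any $X$ of rank at most $r$ has $\operatorname{tr}X\le\sqrt r\|X\|$, so
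$$\mathbb E_B\|X-B\|^2=\|X\|^2-2\operatorname{tr}X+4r^2/k\ge4r^2/k-r.$$
Averaging over $X=\mathcal T(L)$ shows that some fixed $B$ has ratio at least $1+k/(4r-2k)$. ∎

**Proof of Theorem 8.** Write $t_i=\sigma_i^2$, so that $a_i=t_i^n$. Put
$$A=\max_{t>0}\frac t{(1+t^n)^2}=\frac{(2n-1)^{2-1/n}}{4n^2},\qquad C=n(n-1)^{1/n-1}.$$
The maximum is attained at $t_*=(2n-1)^{-1/n}$, and $c_q=A/C$.

*Upper bound.* If $\lambda=0$, the left side of (4) vanishes. Otherwise, scale $L$ so that $\lambda=1$. By Lemma 5, $x_i\le1/(1+t_i^n)$, and the numbers $w_i=t_i^nx_i\in[0,1]$ sum to $r-2$. The left side of (4) is therefore at most $k(1+A/\epsilon)$.

The weighted AM–GM inequality gives $x+\epsilon\ge Cx^{1/n}\epsilon^{1-1/n}$. Hence
$$t_i(x_i+\epsilon)\ge C\epsilon^{1-1/n}w_i^{1/n}\ge C\epsilon^{1-1/n}w_i.$$
So (4) holds whenever $k(A+\epsilon)\le(r-k-2)\,C\epsilon^{2-1/n}$. This gives the asymptotic upper bound.

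*Lower bound.* We first observe that if $\sum_ia_i/(1+a_i)=r-2$, then
$$\frac1{1+a_i}-\frac2j\le x_i\le\frac1{1+a_i}\quad\text{whenever the value }a_i\text{ occurs }j\text{ times}.\tag{9}$$
Indeed, if $\lambda>0$, Lemma 5 gives $a_ix_i\le\lambda a_i/(\lambda+a_i)$. Summing gives $r-2\le\sum_ia_i/(\lambda+a_i)$. So $\lambda\le1$ in every case, and the upper bound in (9) follows. These upper bounds sum to $p-r+2$, whereas $\sum_ix_i\ge p-r$. By symmetry, equal $a_i$ have equal $x_i$, which gives the lower bound.

Now put $\epsilon=(c_qk/r)^{n/(2n-1)}$, so that $kA/\epsilon=rC\epsilon^{1-1/n}$. As $r/k\to\infty$, we have $\epsilon\to0$ and $r\epsilon\to\infty$. Define
$$j=\Big\lceil\frac k{\sqrt\epsilon}\Big\rceil,\quad R=r-2-\frac j{2n},\quad N=\Big\lceil R\Big(1+\frac\epsilon{n-1}\Big)\Big\rceil,\quad t^{-n}=\frac NR-1.$$
Then $j\to\infty$, $j=o(k/\epsilon)$, $N\sim R\sim r$ and $t^{-n}\sim\epsilon/(n-1)$.

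Take $L=\operatorname{diag}(\sqrt t\,I_N,\sqrt{t_*}\,I_j)$. It has $\sum_ia_i/(1+a_i)=R+j/(2n)=r-2$, so (9) applies. Let $S$ consist of $k$ indices from the second block. Fix $\zeta\in(0,1)$, and test (4) with $(1-\zeta)\epsilon$ in place of $\epsilon$. The left side is at least $(1-o(1))\,kA/((1-\zeta)\epsilon)$. The right side is at most
$$2j+Nt(t^{-n}+\epsilon)=(1+o(1))\,rC\epsilon^{1-1/n}=(1+o(1))\,kA/\epsilon.$$
So (4) fails for large $r/k$. Since $\zeta$ was arbitrary, the lower bound follows. ∎

**Proof of Theorem 9.** We first check the bound of [3] for matrices. For $H_r$ we have $x_i=1$ if $i>r$, and $x_i=0$ otherwise. Suppose $S$ contains $j$ indices above $r$. Comparing singular values with $\sigma_r$, we see that (4) follows from
$$j(1+1/\epsilon)\le(r-k+j)\epsilon.$$
At $\epsilon=\epsilon_H$ this holds for $j=0$ and $j=k$, hence for all $j$ between. So $\mathcal E_k(H_r)\le\epsilon_H$.

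*Lower bound.* Let $L=\operatorname{diag}(I_r,sI_k)$ with $0<s<1$ and $k\le r$. The Krylov space contains the columns of $(L^2-s^2I)L\Omega$ and of $(L^2-I)L\Omega$. Almost surely, these span the first $r$ and the last $k$ coordinates, respectively. Thus
$$\mathcal K_{r,q}(L)=H_r(L)\quad\text{almost surely}.\tag{10}$$
Condition (4), with $S$ the last $k$ indices, requires $ks^2(1+1/\epsilon)\le r\epsilon$. Letting $s\to1$ gives $\epsilon\ge\epsilon_H$.

*Upper bound.* Let $E=L-B$ and $Q_K=I-P_K$. Let $V$ project onto the row space of $B$, and let $P$ project onto the range of $L\Omega$. Since $Q_K\preceq Q$,
$$\|Q_KB\|=\|Q_K(L-E)V\|\le\|QLV\|+\|Q_KE\|.$$
Also $\|P_KL-B\|^2=\|P_KE\|^2+\|Q_KB\|^2$. The triangle inequality in $\mathbb R^2$ then gives
$$\|P_KL-B\|\le\|E\|+\|QLV\|.$$
By Lemma 5, $\mathbb E[L^TQL]\preceq\lambda I$, so $\mathbb E\|QLV\|^2\le k\lambda$. Moreover,
$$(r-2)\lambda=\mathbb E\|QLV\|^2+\mathbb E\|QE(I-V)\|^2\le k\lambda+\|E\|^2.$$
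Hence $\mathbb E\|QLV\|^2\le\frac k{r-k-2}\|E\|^2$. Minkowski's inequality and $\mathcal E_k(H_r)\le\epsilon_H$ finish the proof. ∎

**Proof of Theorem 10.** *Lower bound.* Take $L=\operatorname{diag}(\sqrt2\,c\,I_r,I_k)$ and $B=\operatorname{diag}(0,bI_k)$ with $b=c\sqrt{r/k}$. The tail condition says that $\mathbb E\|QL\|^2\le c^2k$. It follows that $\sum_{i\le r}\mathbb EQ_{ii}\le k/2$. Since $\operatorname{tr}Q\ge k$, we get $\sum_{i>r}\mathbb EQ_{ii}\ge k/2$.

By (3), the expected squared error grows by at least $bk-c^2k$. As $\|L-B\|^2\le3c^2r$, this gives
$$3\,\mathcal E_k(\mathcal T)\ge c^{-1}\sqrt{k/r}-k/r.$$
Proposition 7 gives $8\,\mathcal E_k(\mathcal T)\ge2k/r$. Adding the two inequalities proves the bound.

*Upper bound.* If $\operatorname{rank}(L)\le r$, return $L$. Otherwise, put $h=\lfloor r/2\rfloor$, $\ell=r-h$ and
$$J=\{i>h:\ i\le r\ \text{ or }\ \sigma_i\ge\sigma_h/c\},\qquad L_J=\sum_{i\in J}\sigma_iu_iv_i^T.$$
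Return $H_h(L)+\mathcal S_\ell(L_J)$. This is a projection of rank at most $r$.

If $|J|=\ell$, the output is $H_r(L)$ almost surely. If $|J|>\ell$, all singular values indexed by $J$ lie in $[\sigma_h/c,\sigma_h]$. The squared residual of $L_J$ is then at most
$$(|J|-\ell)\sigma_h^2\le c^2\sum_{i\in J,\ i>r}\sigma_i^2.$$
In both cases the map has tail factor $c$.

Let $\epsilon=5k/r+3c^{-1}\sqrt{k/r}$, which is at most $1$. Then $k(1+\epsilon)^3/(4\epsilon)+2\le2r/5+2\le\ell$. By Theorem 6 and Lemma 4 applied to $L_J$, the terms of (4) indexed by $J$ satisfy the inequality on their own.

The other terms contribute at most $2k\sigma_h^2/(c^2\epsilon)$ to the left side. They contribute at least $(h-k)\epsilon\sigma_h^2\ge r\epsilon\sigma_h^2/4$ to the right side. Since $\epsilon^2\ge9k/(c^2r)$, condition (4) holds. ∎

### A.3 Proofs of the theorems in Section 4

**Proof of Theorem 11.** (a) We use the standard fact that $L\mapsto L-\eta\nabla F(L)$ is $\frac{\kappa-1}{\kappa+1}$-Lipschitz at this step size. It gives
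$$\|L^t-\eta\nabla F(L^t)-B\|\le\tfrac{\kappa-1}{\kappa+1}\|L^t-B\|+\eta\|\nabla F(B)\|.$$
The recursion follows from Definition 2, applied conditionally on $L^t$, and Minkowski's inequality.

For $\epsilon\le1/2$ we have $(1+\epsilon)^3/(4\epsilon)\le1/(4\epsilon)+19/16$. By Theorem 6, the first rank condition gives expansion at most $\min(4/\kappa,1/2)$. This is less than $4\kappa/(\kappa-1)^2$, so $\rho<1$. The second gives expansion at most $\min(2/\kappa,1/2)$. Then $\nu\le1+1/\kappa$ and $\rho\le1-1/\kappa$.

(b) Put $X=\operatorname{diag}(I_r,0)/\sqrt r$, $U=\operatorname{diag}(0,I_k)/\sqrt k$ and $B=\frac{\kappa+1}{\kappa-1}U$. Define
$$F(L)=\tfrac m2\|L-B\|^2+\tfrac{M-m}4\langle X+U,L-B\rangle^2.$$
Its Hessian has eigenvalues $m$ and $M$, its minimizer is $B$, and $\nabla F(X)=-\frac{2M}{\kappa-1}U$. So $X-\eta\nabla F(X)$ has the diagonal value $1/\sqrt r$ on the first block. On the second block it has a positive value that is at most $4/((\kappa-1)\sqrt k)<1/\sqrt r$. Hence $H_r$ returns $X$, and by (10) so does $\mathcal K_{r,q}$. ∎

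**A one-step inequality.** Theorems 12 and 14 share a computation. Its first part is the usual descent argument, as in [5]. Put $\gamma=1/(4\kappa)$, $X=L^t$, $Y=X-\nabla F(X)/(2M)$ and $X^+=L^{t+1}=PY$.

By Definition 1,
$$F(X^+)-F(B)\le2M\langle X-Y,X^+-B\rangle+\tfrac M2\|X^+-X\|^2-\tfrac m2\|X-B\|^2.$$
Expand the inner product and use $\langle Y-X^+,X^+\rangle=0$. This gives
$$\frac{F(X^+)-F(B)}M\le(1-2\gamma)\|X-B\|^2-\|X^+-B\|^2-\tfrac12\|X^+-X\|^2+2\langle Y-X^+,B\rangle.$$

Now take expectations over the current sketch only. Put $\bar X=\mathbb EX^+$ and $D=Y-\bar X$, and let $V$ project onto the row space of $B$. Then
$$2\langle D,B\rangle=2\langle DV,B-\bar X\rangle+2\operatorname{tr}(\bar X^TDV)\le\gamma\,\mathbb E\|X^+-B\|^2+\Gamma,$$
where $\Gamma=k\,(4\kappa\|D\|_2^2+2\|\bar X^TD\|_2)$. Therefore
$$\frac{\mathbb EF(X^+)-F(B)}M\le(1-2\gamma)\|X-B\|^2-(1-\gamma)\,\mathbb E\|X^+-B\|^2+\Gamma-\tfrac12\mathbb E\|X^+-X\|^2.\tag{11}$$
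As before, we write $d_t^2=\mathbb E\|L^t-B\|^2$ for the full expectation.

**Proof of Theorem 12.** Apply Lemma 5 to $Y$. It gives
$$\|D\|_2^2=\max_ia_ix_i^2\le\lambda/4,\qquad\|\bar X^TD\|_2=\max_ia_ix_i(1-x_i)\le\lambda.$$
Hence $\Gamma\le(\kappa+2)k\lambda=\theta\,\mathbb E\|Y-X^+\|^2$.

Smoothness implies $\|\nabla F(X)\|^2\le2Mf(X)$, so $\|Y-X^+\|^2\le2\|X^+-X\|^2+f(X)/M$. As $\theta\le1/4$, the last two terms of (11) total at most $\theta f(X)/M$.

Put $g_t=\mathbb Ef(L^t)-f(B)/(1-\theta)$. We obtain
$$g_{t+1}+M(1-\gamma)d_{t+1}^2\le\theta g_t+M(1-2\gamma)d_t^2.$$
If some $g_t$ with $t\le T$ is negative, we are done. Otherwise, $g_t+M(1-\gamma)d_t^2$ contracts by a factor $1-\gamma$ at each step, because $\theta\le1-\gamma$ and $1-2\gamma\le(1-\gamma)^2$. This bounds $g_T$ as claimed. ∎

**Proof of Corollary 13.** Let $B$ solve (1), and let $L_{\min}$ be the unconstrained minimizer. We have $F(L)\ge\frac m2\|L\|^2$ for all $L$. Hence $M\|B\|^2\le2\kappa F(B)$ and $f(0)\le\frac M2\|L_{\min}\|^2\le\kappa F(B)$. Since $\inf F\ge0$ and $\theta\le\delta/4$, Theorem 12 gives
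$$\min_t\mathbb EF(L^t)\le\Big(\frac1{1-\theta}+3\kappa e^{-T/(4\kappa)}\Big)F(B)\le(1+\delta)F(B).$$
Each iteration costs $O(p^2r)$ operations. ∎

**Proof of Theorem 14.** Condition on $\Pi$ and apply Lemma 5 to $\Pi Y$. The range of $P$ lies in that of $\Pi$, so $X^+=PY$ and (11) applies. By the Eckart–Young theorem, $(r-2)\lambda\ge r\,\sigma_{2r}^2(\Pi Y)$. Then (5) gives $\|(I-\Pi)Y\|_2^2\le3\lambda$.

The two parts of $D=(\Pi Y-\bar X)+(I-\Pi)Y$ have orthogonal column spaces, and $\bar X^T(I-\Pi)=0$. As in the proof of Theorem 12, it follows that $\|D\|_2^2\le\lambda/4+3\lambda$ and $\|\bar X^TD\|_2\le\lambda$. So $\Gamma\le15\kappa k\lambda$.

The variance of the sketch pays for $\Gamma$. Suppose $\lambda>0$, since otherwise $\Gamma=0$. At most $2r$ of the $a_i$ are nonzero, so Lemma 5 and Cauchy–Schwarz give
$$\mathbb E\|X^+-X\|^2\ge\mathbb E\|X^+-\bar X\|^2=\sum_ia_ix_i(1-x_i)\ge\frac1\lambda\sum_i(a_ix_i)^2\ge\frac{(r-2)^2}{2r}\lambda.$$
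For $r\ge64\kappa k$, the last expression is at least $(r-4)\lambda/2\ge30\kappa k\lambda\ge2\Gamma$. With $g_t=\mathbb EF(L^t)-F(B)$, inequality (11) becomes
$$g_{t+1}+M(1-\gamma)d_{t+1}^2\le M(1-2\gamma)d_t^2.\tag{12}$$

If $g_1,\dots,g_T$ are all nonnegative, then $d_{t+1}^2\le(1-\gamma)d_t^2$ at each step, and $g_T\le M(1-\gamma)^Td_0^2$. This proves the first claim.

For the second, let $\tau=\|H_{r+k}(\nabla F(B))\|$. The matrix $X^+-B$ has rank at most $r+k$, so RSC gives
$$F(X^+)-F(B)\ge-\tau\|X^+-B\|+\tfrac m2\|X^+-B\|^2\ge-\frac{\tau^2}{2m}.$$
Substituting into (12),
$$d_{t+1}^2-\frac{2\tau^2}{m^2}\le\frac{1-2\gamma}{1-\gamma}\Big(d_t^2-\frac{2\tau^2}{m^2}\Big).$$
Iterating, and using $\frac{1-2\gamma}{1-\gamma}\le1-\gamma$, proves the second claim. ∎

**Obtaining condition (5).** If $p\le2r$, take $\Pi=I$. Otherwise we use the spectral and per-vector guarantees of [10, Theorem 1], at accuracy $1/5$. With probability $99/100$, block Krylov iteration with $2r$ columns and depth $O(\log p)$ returns a projector $\Pi_1$ onto Ritz vectors such that
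$$\|(I-\Pi_1)Y\|_2\le\tfrac65\sigma_{2r+1}(Y),\qquad\sigma_{2r}^2(\Pi_1Y)\ge\tfrac45\sigma_{2r+1}^2(Y).$$

Make $s$ independent runs, and let $\Pi'$ project onto the sum of their ranges. Let $\Pi$ project onto the top $2r$ left singular vectors of $\Pi'Y$ within that sum. If any run $j$ succeeds, then $\sigma_{2r}(\Pi Y)\ge\sigma_{2r}(\Pi_jY)$, and
$$\|(I-\Pi)Y\|_2^2\le\|(I-\Pi_j)Y\|_2^2+\sigma_{2r}^2(\Pi Y)\le\big(\tfrac95+1\big)\sigma_{2r}^2(\Pi Y).$$
So (5) fails with probability at most $100^{-s}$ per step. With probability at least $1-T\cdot100^{-s}$, the iterates therefore coincide with those of the idealized algorithm that uses an exact SVD after each failure. Theorem 14 applies to that algorithm.
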